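# Local Backdoor Mitigation Beyond the Uniform Distribution, with Negligible Security Error and Optimal Loss Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, De and Servedio [CDS26] showed how to turn a possibly backdoored classifier on $\{0,1\}^d$ into a canonical $k$-variable hypothesis from a user-chosen class, with a number of queries independent of $d$. Their theorem needs uniformly distributed features. Its security error is only inverse polynomial, and the loss it tolerates shrinks as the class grows.

We remove all three restrictions, using a number of clean examples that is also independent of $d$. Our mitigator works for every unknown product distribution, and for known bounded-degree Markov random fields satisfying Dobrushin's condition. It reaches security error $\eta$ at cost $\mathrm{polylog}(1/\eta)$. Given a model of loss $\varepsilon_0$ and any $\beta>0$, it is within $2k\varepsilon_0+\beta$ of the best error in the class, however large the class is.

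For uniform features we improve this to $k\varepsilon_0+\beta$, and we show that the term $k\varepsilon_0$ is optimal, including its constant. In that case we also replace brute-force search by any proper agnostic learner, which addresses a question of [CDS26]. The main tool is a construction of coordinate oracles, from Glauber dynamics, that is valid under every distribution.

## 1 Introduction

A user who outsources the training of a classifier may receive a model with a backdoor that no efficient test can find [GKVZ22]. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV25] proposed to remove such backdoors without finding them, and did so for highly structured labels. Chen, De and Servedio [CDS26] then used tolerant junta testing to handle arbitrary labels. This paper strengthens their main theorem.

**Setup.** Labeled examples come from a *population distribution* $D$ over $\{0,1\}^d\times\{\pm1\}$, whose marginal on the features is $\mu$. The *loss* of a model $h$ is $\mathrm{err}(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. As in [GSVV25, CDS26], the user can sample from $D$.

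**Backdoors.** The developer provides black-box access to a function $\tilde f:\{0,1\}^d\to\{\pm1\}$. We assume only that $\mathrm{err}(\tilde f)\le\varepsilon_0$, and we call such a model *admissible*.

**The goal: secure local mitigation.** After a setup phase, the user should hold a procedure that queries $\tilde f$ and evaluates one fixed function $g$ on any input. Except with probability $\eta$, the *security error*, $g$ must be a draw from a *canonical distribution* $\mathcal G^{\mathrm{ideal}}(D)$ that does not depend on $\tilde f$. Canonical functions should be accurate. The numbers of queries and examples should not depend on $d$.

### 1.1 Our results

Let $\mathcal C$ be a class closed under restricting and renaming variables. Let $\mathcal C_k$ consist of its members that depend on at most $k$ variables, and $\mathcal C'_k$ of those that depend only on $x_1,\dots,x_k$. Put $\mathrm{opt}=\min_{h\in\mathcal C_k}\mathrm{err}(h)$. There are two benchmarks.

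(a) Retraining from scratch is perfectly secure, but it needs $\Omega(\log d)$ examples even to learn a single variable.

(b) For uniform $\mu$, Theorem 4 of [CDS26] gives error $\mathrm{opt}+\beta$ and security error $\beta$, provided that $1/\varepsilon_0\ge\mathrm{poly}(k,1/\beta,\log|\mathcal C'_k|)$. To get security error $2^{-s}$ from it, one needs exponentially many queries in $s$ and a model of exponentially small loss.

**Main theorem (informal version of Theorem 3).** *Let $\mu$ be an unknown product distribution, or a known Dobrushin field on a grid of fixed dimension, such as a high-temperature Ising model. For all $\varepsilon_0,\beta,\eta$ there is a local mitigator with the following properties.*

1. **Efficiency:** *Setup uses $\mathrm{poly}(k,1/\beta,\log|\mathcal C'_k|,\log(1/\eta))$ queries and examples. An evaluation with failure probability $\delta$ uses $\mathrm{poly}(k/\beta)\log(1/\delta)$ queries and unlabeled examples.*
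2. **Security:** *The security error is at most $\eta$ for every admissible $\tilde f$.*
3. **Accuracy:** *Every canonical function lies in $\mathcal C_k$ and has loss at most $\mathrm{opt}+2k\varepsilon_0+\beta$.*

*The same holds on every bounded-degree graph, with a factor $(k/\beta)^{O(k)}$ more queries and unlabeled examples during setup.*

Two further results accompany it.

**Setup without brute force (Theorem 4).** For uniform $\mu$ the loss improves to $\mathrm{opt}+k\varepsilon_0+\beta$. Setup then reduces in polynomial time to proper agnostic learning of $\mathcal C_k$ on $\mathrm{poly}(k/\beta)$ variables. For decision trees with $k$ internal nodes, the factor $(k/\beta)^{\Theta(k)}$ in the setup time of [CDS26] becomes $(k/\beta)^{O(\log(k/\beta))}$.

**Matching lower bounds (Theorem 5).** Already for decision trees under the uniform distribution, excess loss $(1-o(1))k\varepsilon_0$ is unavoidable with $o(\log(d)/\varepsilon_0)$ labeled examples. This holds however many queries are made. With $O(\log(d)/\varepsilon_0)$ examples, retraining already does better.

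**Discussion.** The comparison for excess loss $O(\beta)$ is as follows.

| | [CDS26] | This paper |
|---|---|---|
| Features | uniform | product distributions and Dobrushin fields |
| Tolerated loss $\varepsilon_0$ | $1/\mathrm{poly}(k,1/\beta,\log\lvert\mathcal C'_k\rvert)$ | $\Theta(\beta/k)$, optimal |
| Tolerated loss, all $k$-juntas | $2^{-\Theta(k)}\mathrm{poly}(\beta)$ | $\Theta(\beta/k)$ |
| Cost of security error $\eta$ | $\mathrm{poly}(1/\eta)$ | $\mathrm{polylog}(1/\eta)$ |

The user in [CDS26] has labeled examples but spends them only on checking the loss of $\tilde f$. Ours also uses them during setup, and Theorem 5 shows that this is necessary. Without them the total failure probability is $\Omega(\varepsilon_0)$, and loss $2^{-k}$ cannot be tolerated for the class of all $k$-juntas. If our algorithm takes its labels from $\tilde f$ instead, it yields the theorem of [CDS26] (Corollary 10).

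### 1.2 Relation to Prior Work

The closest work is [CDS26]. We keep its outline, which is to build coordinate oracles and then learn implicitly in the sense of [DLM+07]. The idea of restricting a variable of low influence comes from its Lemma 6, which adapts Claim 3.8 of [DMN19]. Its security proof shows that setup is unlikely ever to query a corrupted point. Our setup may query many corrupted points, so it needs a different argument.

Negligible total variation error is the standard set in [GSVV25]. It is achieved there by a global mitigator for nearly Fourier-heavy labels, at a cost polynomial in $d$. From that mitigator we take the idea of searching with $\tilde f$ and fitting with clean data.

Coordinate oracles were introduced in [DMN19] and used in [ITW21, NP24, CPS26], in each case under the uniform distribution. Random partitions of the coordinates are standard in junta testing [FKR+04, Bla09, BCE+19]. Our search through them follows the heavy-hitter searches of [GL89, CM05].

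Alon and Weinstein [AW12] locally correct *most* juntas from a constant error rate when the junta is known up to renaming. Implicit reconstruction of conjunctions and decision lists appears in [CFHS26]. Learning under Markov random fields is studied in [KM15, CK25, CGMV26, FYYZ26], with sample complexity that depends on $d$. The spectrum of Glauber dynamics serves as a substitute for Fourier analysis already in [KM15].

**Limitations.** For dependent features, the user must know the graph and the single-site conditional probabilities. On graphs of exponential growth, our bound on setup queries is exponential in $k$. For an unknown product distribution, evaluation needs fresh unlabeled examples. The setup time in Theorem 3 is exponential in $k$, and Theorem 4 avoids this only for uniform features and given a fast proper learner. Finally, the optimality of $k\varepsilon_0$ is a worst-case statement over classes.

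### 1.3 Technical Overview

**Coordinate oracles:** Smooth $\tilde f$ by running slow Glauber dynamics for an exponentially distributed time. The rescaled influences $\nu_i$ of the smoothed function have total mass at most $1/4$, under any distribution. If we double the update rates on a set $A$, the stability of $\tilde f$ drops by an amount between $\nu(A)/2$ and $\nu(A)$. We can therefore approximate $\nu(A)$, and hashing isolates each heavy coordinate in its own bucket. To read that coordinate of a string $x$, we test whether the bucket's mass lies on the ones of $x$.

**Construction of the local mitigator:** When features are dependent, a good hypothesis may use variables that $\tilde f$ ignores. We therefore also build oracles for all coordinates near the heavy ones. On these coordinates we minimize the empirical loss on clean examples, plus a penalty of slightly more than $2\varepsilon_0$ per variable.

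**Security of the mitigator:** The developer can affect which coordinates we find. Suppose, however, that a hypothesis uses a coordinate we missed. Then some of its variables can be fixed at almost no cost in agreement with $\tilde f$, and hence at a cost of about $2\varepsilon_0$ in true loss. The penalty saved is larger than that. So every hypothesis of nearly optimal penalized loss is available to us, for every admissible $\tilde f$. The other candidates lose on the clean data, except with exponentially small probability.

**Replacing brute force:** An approximate learner could be steered by superfluous features that the developer supplies. We remove them by pruning with clean data at a sequence of increasing thresholds. After round $j$, the surviving set lies between two canonical sets $K_j\subseteq K_{j-1}$. There are more rounds than features, so these two sets coincide for some $j$. From that round on, the process has no memory of $\tilde f$.

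## A Preliminaries

### A.1 Notation

Inner products and unmarked norms are those of $L^2(\mu)$. We write $\chi_i(x)=(-1)^{x_i}$, and $\mu_W$ for the marginal of $\mu$ on $W\subseteq[d]$. For Boolean $g,h$, let $\mathrm{dist}(g,h)=\Pr_\mu[g\ne h]=(1-\langle g,h\rangle)/2$. If $\tilde f$ is admissible, then every Boolean $h$ satisfies

$$|\mathrm{err}(h)-\mathrm{dist}(h,\tilde f)|\le\varepsilon_0. \tag{1}$$

Arithmetic operations and draws of uniform or exponential random variables take unit time.

### A.2 The hypothesis classes we consider

The class $\mathcal C$ is nonempty and closed under fixing and permuting coordinates. Let $\mathcal C_k(U)$ denote the members of $\mathcal C_k$ that depend only on $U$.

A *description* $h=(c;i_1,\dots,i_j)$ of *size* $|h|=j\le k$ consists of a function $c\in\mathcal C'_j$ and distinct indices $i_1,\dots,i_j$. It represents the function $c(x_{i_1},\dots,x_{i_j})\in\mathcal C_k$, which we also call $h$. Every member of $\mathcal C_k$ has a description. Fixing a subset $W$ of the indices to values $b$ gives a description $h_{W\to b}$ of size $|h|-|W|$.

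Let $\mathcal H(U)$ be the set of descriptions with all indices in $U$. Then

$$|\mathcal H(U)|\le(|U|+1)^k\,|\mathcal C'_k|. \tag{2}$$

For the running times only, we assume that each $\mathcal C'_j$ can be listed in time $\mathrm{poly}(k,|\mathcal C'_k|)$ and that its members can be evaluated in time $\mathrm{poly}(k)$.

### A.3 Glauber basics

A *specification* of $\mu$ is a family of functions $q_i:\{0,1\}^d\to[0,1]$. Each $q_i$ ignores $x_i$ and equals $\Pr_{z\sim\mu}[z_i=1\mid z_{-i}=x_{-i}]$ wherever that probability is defined.

**Definition 1 (Dobrushin marginals).** Let $\Gamma$ be a graph on $[d]$ and let $0\le\alpha<1$. A distribution $\mu$ with a given specification is *$(\Gamma,\alpha)$-Dobrushin* if each $q_i$ depends only on the neighbors of $i$, and

$$\sum_j a_{ij}\le\alpha\ \text{ for all } i,\qquad\text{where } a_{ij}=\max_x|q_i(x)-q_i(x^{\oplus j})|.$$

Here $x^{\oplus j}$ is $x$ with bit $j$ flipped. Product distributions are the case of an edgeless graph and $\alpha=0$. An Ising model with interactions $J_{ij}$ and arbitrary external fields qualifies when $\max_i\sum_j|J_{ij}|\le\alpha$.

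Let $B_r(W)$ be the set of vertices within distance $r$ of $W$. Let $V(r)=\max_i|B_r(\{i\})|$.

*Marginal access* to $\mu$ means the ability to draw unlabeled examples and to evaluate each $q_i$ at unit cost. For a product distribution it means unlabeled examples only.

Define

$$E_i\phi(x)=q_i(x)\phi(x^{i\to1})+(1-q_i(x))\phi(x^{i\to0}),\qquad L_i=I-E_i,\qquad L_A=\sum_{i\in A}L_i,\qquad L=L_{[d]}.$$

On $L^2(\mu)$, the operator $E_i$ is a conditional expectation, so $L_i$ is an orthogonal projection.

The *Glauber dynamics with rates $\rho_i\ge0$* resamples coordinate $i$ according to $q_i$ whenever a Poisson clock of rate $\rho_i$ rings. It preserves $\mu$, and its transition operator at time $t$ is $\exp(-t\sum_i\rho_iL_i)$. If it is stopped at an independent exponential time of mean one, its transition operator is

$$\int_0^\infty e^{-t}\exp\Big(-t\sum_i\rho_iL_i\Big)\,dt=\Big(I+\sum_i\rho_iL_i\Big)^{-1}. \tag{3}$$

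### A.4 The local mitigation model

A construction algorithm $\mathcal M$ has oracle access to $\tilde f$, labeled examples from $D$, and marginal access to $\mu$. It outputs a randomized algorithm $\mathcal O^{\tilde f}$, the *local mitigator*, which uses no labeled examples. A *canonicalization* maps each $D$ to a distribution $\mathcal G^{\mathrm{ideal}}(D)$ over Boolean functions.

**Definition 2 (Security).** $\mathcal M$ is *$(\eta,\delta)$-secure* for $\mathcal G^{\mathrm{ideal}}$ if the following holds for every $D$ under consideration and every admissible $\tilde f$. The output of $\mathcal M$ can be coupled with $g\sim\mathcal G^{\mathrm{ideal}}(D)$ so that, with probability at least $1-\eta$,

$$\Pr[\mathcal O^{\tilde f}(x)=g(x)]\ge1-\delta\quad\text{for every }x\in\{0,1\}^d .$$

The inner probability is over one run of $\mathcal O^{\tilde f}$.

For $\delta<1/2$, this implies that the function computed by the mitigator is within total variation distance $\eta$ of $\mathcal G^{\mathrm{ideal}}(D)$. It thus gives the security guarantee of [CDS26] with $\eta$ in place of $\beta$.

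Throughout, $1\le k\le d$, $\varepsilon_0\ge0$ and $\beta,\eta,\delta\in(0,1/2)$. We treat $\alpha$ as a constant and set

$$\sigma=\frac{\beta}{6k},\quad \lambda=\frac{\sigma}{8k},\quad r=\Big\lceil\frac{\ln(8k/\sigma)}{1-\alpha}\Big\rceil,\quad v=V(r),\quad \bar v=V(kr),\quad \tau=\frac{\lambda\sigma^2}{krv}. \tag{4}$$

**Theorem 3 (Main theorem).** *There are a construction algorithm $\mathcal M$, which is given $\Gamma$ and the parameters above, and a canonicalization $\mathcal G^{\mathrm{ideal}}$, such that the following hold for every $D$ with a $(\Gamma,\alpha)$-Dobrushin marginal.*

1. ***Efficiency of $\mathcal M$:*** *It draws*
$$m=O\Big(\frac{k^2}{\beta^2}\Big(\log|\mathcal C'_k|+k\log\frac{k\bar v}{\beta}+\log\frac1\eta\Big)\Big)$$
*labeled examples. It uses at most $Q=\mathrm{poly}(k\bar v/\beta,\log|\mathcal C'_k|,\log(1/\eta))$ queries and unlabeled examples. Its running time is $Q\cdot\big(d+\mathrm{poly}((k\bar v/\beta)^k|\mathcal C'_k|)\big)$.*
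2. ***Efficiency of $\mathcal O^{\tilde f}$:*** *A call uses $\mathrm{poly}(kv/\beta)\log(1/\delta)$ queries and unlabeled examples, and time $d\cdot\mathrm{poly}(kv/\beta)\log(1/\delta)$.*
3. ***Accuracy:*** *Every $g$ in the support of $\mathcal G^{\mathrm{ideal}}(D)$ lies in $\mathcal C_k$ and has $\mathrm{err}(g)\le\mathrm{opt}+2k\varepsilon_0+\beta$.*
4. ***Security:*** *$\mathcal M$ is $(\eta,\delta)$-secure for $\mathcal G^{\mathrm{ideal}}$.*

For product distributions, $v=\bar v=1$. On grids of fixed dimension, $\bar v=\mathrm{poly}(k,\log(1/\beta))$. On any bounded-degree graph, $v=\mathrm{poly}(k/\beta)$ and $\bar v=(k/\beta)^{O(k)}$.

A *proper agnostic learner* $\mathcal L$ receives parameters $\epsilon,\zeta$ and examples from a distribution on $\{0,1\}^n\times\{\pm1\}$ with uniform marginal. It returns a description in $\mathcal H([n])$. With probability at least $1-\zeta$, the loss of this description is within $\epsilon$ of the best in $\mathcal C_k([n])$.

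**Theorem 4 (Mitigation from any proper agnostic learner).** *Let $\mu$ be uniform. There is $p=\mathrm{poly}(k/\beta)$ such that the following holds. Suppose that on at most $p$ variables, with $\epsilon=1/p$ and $\zeta=\eta/p$, the learner $\mathcal L$ uses at most $m_{\mathcal L}$ examples and time $t_{\mathcal L}$. Then there is an $(\eta,\delta)$-secure construction algorithm whose canonical functions all lie in $\mathcal C_k$ and have loss at most*

$$\mathrm{opt}+k\varepsilon_0+\beta .$$

*It uses $\mathrm{poly}(k/\beta,\log(1/\eta),m_{\mathcal L})$ examples and queries, and time $d\cdot\mathrm{poly}(k/\beta,\log(1/\eta),t_{\mathcal L})$. Its mitigator satisfies item 2 of Theorem 3 with $v=1$.*

For the lower bounds, a *target* $f$ stands for the distribution of $(x,f(x))$ with $x\sim\mu$.

**Theorem 5 (Lower bounds).** *Let $\mathcal M$ be $(\eta,\delta)$-secure for some canonicalization, whose functions need not lie in $\mathcal C_k$. Suppose that $\mathcal M$ uses at most $N$ labeled examples. Both $\mathcal M$ and its mitigator may know $\mu$ and make any number of queries. Put $\kappa=\eta+\delta$, and let $\mathcal E$ be the largest expected loss of the canonical function over targets in $\mathcal C_k$.*

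*(a) Let $\mu$ be uniform, let $d\ge2k$, and let $\varepsilon_0=2^{-a-1}$ for an integer $a$ with $\log_2k\le a<k$. If $\mathcal C$ contains all decision trees with at most $2k$ leaves, then*
$$\mathcal E\ge(k-a)\,\varepsilon_0\,\big(1-2\kappa-e^{\varepsilon_0N}\sqrt{2/d}\,\big).$$

*(b) Suppose that the support of $\mu$ splits into $K\ge1/\varepsilon_0$ cells of equal mass, and that $\mathcal C_k$ realizes every assignment of signs to the cells. Then $\mathcal E\ge\frac12(1-N/K)-\kappa$.*

*(c) Let $\mu$ be uniform, $N=0$, and $\varepsilon_0=2^{-a}$ for an integer $1\le a\le d$. Suppose that $\mathcal M$ is secure for all targets, and that the expected canonical loss is at most $1/4$ for both constant targets. Then $\kappa\ge\varepsilon_0/4$.*

In (a), take $N\le\ln(d)/(4\varepsilon_0)$, $a=o(k)$ and $\kappa=o(1)$. Then $\mathcal E\ge(1-o(1))k\varepsilon_0$, while $\mathrm{opt}=0$. This matches Theorem 4.

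Part (b) has two consequences. For all $k$-juntas under the uniform distribution, $K=2^k$, so $\Omega(\log|\mathcal C'_k|)$ labeled examples are needed once $\varepsilon_0\ge2^{-k}$. Next, let $\mu$ be uniform on $K=\lfloor\log_2d\rfloor$ points on which the coordinates realize all $2^K$ patterns. Then even single-variable targets need $\Omega(\log d)$ examples once $\varepsilon_0\ge1/K$. So Theorem 3 cannot hold for all marginals.

## B Tools for tolerant junta testing under general marginals

### B.1 Coordinate oracles

Define the smoothing operator, the smoothed model and its rescaled influences by

$$R=(I+\lambda L)^{-1},\qquad G=R\tilde f,\qquad \nu_i=\lambda\|L_iG\|^2 .$$

Write $\nu(A)=\sum_{i\in A}\nu_i=\lambda\langle G,L_AG\rangle$. Since $z/(1+z)^2\le1/4$ for $z\ge0$,

$$\nu([d])=\langle\tilde f,\lambda L(I+\lambda L)^{-2}\tilde f\rangle\le1/4. \tag{5}$$

The set of *heavy* coordinates is $H=\{i:\nu_i\ge\tau\}$. It depends on $\tilde f$.

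By (3), $R$ is a Markov operator, so $|G|\le1$. Suppose that $|\phi|\le1$ and that $\phi$ depends on $j$ coordinates. One of their clocks rings before the stopping time with probability at most $j\lambda$, so $|\phi-R\phi|\le2j\lambda$. Since $R$ is self-adjoint,

$$|\langle\tilde f-G,\phi\rangle|=|\langle\tilde f,\phi-R\phi\rangle|\le2j\lambda. \tag{6}$$

A *coordinate oracle for $i$* is a randomized algorithm that, given any $x\in\{0,1\}^d$ and any $\delta'\in(0,1/2)$, returns $x_i$ with probability at least $1-\delta'$. It need not know $i$.

**Lemma 6.** *Let $\mu$ be any distribution to which we have marginal access, let $\tilde f$ be any Boolean function, and let $\lambda,\tau,\zeta\in(0,1/2]$. There is an algorithm that uses $\mathrm{poly}(1/\tau,\log(1/\zeta))$ queries and unlabeled examples and returns at most $1/\tau$ algorithms. With probability at least $1-\zeta$, these are coordinate oracles for the distinct elements of a set $H'\supseteq H$.*

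*An oracle call with error $\delta'$ uses $O(\tau^{-2}\log(1/\delta'))$ queries and unlabeled examples. All running times are $O(d\log(1/\tau))$ times these bounds.*

The proof is in Section D.

### B.2 Approximation using coordinates near the heavy ones

We first record a standard coupling estimate (cf. [Dob68, DSVW04]).

**Lemma 7.** *Let $\mu$ be $(\Gamma,\alpha)$-Dobrushin, let $W\subseteq[d]$, and put $B=B_r(W)$. Let $X(t)$ be the Glauber dynamics with rate $1$ on $B$ and rate $0$ elsewhere, started at any point. Then the law of $X_W(r)$ is within total variation distance $2|W|e^{-(1-\alpha)r}$ of $\mu_W$.*

*Proof.* Start a second copy $X'$ from $\mu$, so that $X'(t)\sim\mu$ for all $t$. The two copies use the same clocks. When $i$ is updated, both use one uniform $u\in[0,1]$ and set the coordinate to $1$ if $u$ is below their current value of $q_i$.

Let $p_i(t)=\Pr[X_i(t)\ne X'_i(t)]$. For $i\in B$,

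$$p_i'(t)=-p_i(t)+\mathbf E\,|q_i(X(t))-q_i(X'(t))|\le-p_i(t)+\sum_ja_{ij}p_j(t).$$

We claim that if $i$ is at distance at least $\ell$ from $[d]\setminus B$, then $p_i(t)\le e^{-(1-\alpha)t}+\alpha^\ell$ for all $t$. This is trivial for $\ell=0$, where $\alpha^0=1$. For $\ell\ge1$ we have $i\in B$, and the claim for $\ell-1$ applies to all neighbors of $i$. Therefore

$$p_i(t)\le e^{-t}+\alpha\int_0^te^{-(t-s)}\big(e^{-(1-\alpha)s}+\alpha^{\ell-1}\big)\,ds\le e^{-(1-\alpha)t}+\alpha^\ell .$$

Now take $\ell=t=r$, use $\alpha\le e^{-(1-\alpha)}$, and sum over $i\in W$. ∎

**Lemma 8.** *Let $\mu$ be $(\Gamma,\alpha)$-Dobrushin, and let $h$ be a description with an index outside $B_{kr}(H)$. Then there are a nonempty set $W$ of indices of $h$ and an assignment $b\in\{0,1\}^W$ such that*

$$\mathrm{dist}(h_{W\to b},\tilde f)\le\mathrm{dist}(h,\tilde f)+\sigma .$$

*Proof.* Let $T$ be the index set of $h$, and take $i\in T\setminus B_{kr}(H)$. Link two elements of $T$ when their distance in $\Gamma$ is at most $r$. Let $W$ be the connected component of $i$ under these links, and put $B=B_r(W)$.

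Then $B\cap T=W$ and $|B|\le kv$. Every vertex of $B$ is within distance $(k-1)r+r=kr$ of $i$, so $B\cap H=\emptyset$. Hence $\nu(B)\le kv\tau$.

Let $\bar h=\mathbf E_{b\sim\mu_W}[h_{W\to b}]$ and $P=e^{-rL_B}$. Since $P$ is self-adjoint,

$$\langle\tilde f,h-\bar h\rangle=\langle\tilde f-G,\,h-\bar h\rangle+\langle(I-P)G,\,h\rangle+\langle G,\,Ph-\bar h\rangle .$$

The first term is at most $4k\lambda=\sigma/2$, by (6) applied to $h$ and to $\bar h$.

For the second term, the inequality $(1-e^{-z})^2\le z$ for $z\ge0$ gives

$$\|(I-P)G\|^2\le r\langle G,L_BG\rangle=\frac{r\,\nu(B)}{\lambda}\le\frac{rkv\tau}{\lambda}=\sigma^2 .$$

So this term is at most $\sigma$ by Cauchy–Schwarz.

For the third term, note that the dynamics on $B$ leaves the coordinates in $T\setminus W$ unchanged. Lemma 7 then gives $|Ph-\bar h|\le4ke^{-(1-\alpha)r}\le\sigma/2$ pointwise. Since $|G|\le1$, this term is at most $\sigma/2$.

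Altogether $\langle\tilde f,\bar h\rangle\ge\langle\tilde f,h\rangle-2\sigma$. Some $b$ therefore has $\langle\tilde f,h_{W\to b}\rangle\ge\langle\tilde f,h\rangle-2\sigma$, which is the claim. ∎

## C Local mitigators for junta subclasses

This section proves Theorem 3. Put

$$\gamma=2\varepsilon_0+4\sigma,\qquad n=\Big\lceil\frac{\bar v}{\tau}\Big\rceil,\qquad m_0=\Big\lceil\log_2\frac{8n^2}{\eta}\Big\rceil,\qquad m=\Big\lceil\frac1{2\sigma^2}\ln\frac{4(n+1)^k|\mathcal C'_k|}{\eta}\Big\rceil .$$

The *penalized loss* of a description is $\Lambda(h)=\mathrm{err}(h)+\gamma|h|$. Given $m$ labeled examples, $\widehat\Lambda(h)$ is the same expression with the empirical loss in place of $\mathrm{err}(h)$.

For $s\in[\bar v]$ and $j\in[d]$, let $\pi_s(j)$ be the $s$-th smallest element of $B_{kr}(\{j\})$, or $j$ if there is no such element. If we feed the string $(x_{\pi_s(j)})_{j\in[d]}$ to a coordinate oracle for $i$, it returns $x_{\pi_s(i)}$. This gives a coordinate oracle for $\pi_s(i)$, without knowledge of $i$.

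> **Algorithm 1: the construction algorithm $\mathcal M$**
>
> 1. Apply Lemma 6 with $\zeta=\eta/4$ to obtain oracles for a set $H'$.
> 2. Use the maps $\pi_s$ to obtain at most $n$ oracles, whose coordinates form the set $S=B_{kr}(H')$. Run all of them on $m_0$ uniformly random strings, and keep one oracle from each group with identical answers.
> 3. Draw $m$ fresh labeled examples, and read their coordinates in $S$ through the oracles.
> 4. Choose $h$ uniformly among the minimizers of $\widehat\Lambda$ over $\mathcal H(S)$, with each index represented by its oracle.
> 5. Output the following $\mathcal O^{\tilde f}$. On input $x$, call the oracles used by $h$ with error $\delta/k$ each, and evaluate $h$ on their answers.
>
> Each oracle call in steps 2 and 3 is made with error $\eta/(8n(m_0+m))$.

### C.1 Efficiency

We have $1/\tau=\mathrm{poly}(kv/\beta)$ and $v\le\bar v$. So $n=\mathrm{poly}(k\bar v/\beta)$, and $m$ satisfies the stated bound. Steps 2 and 3 make at most $n(m_0+m)$ oracle calls, and Lemma 6 gives the bound $Q$. Tabulating the maps $\pi_s$ takes time $d\cdot\mathrm{poly}(\bar v)$. By (2), step 4 evaluates at most $(n+1)^k|\mathcal C'_k|$ descriptions on $m$ examples. This proves item 1.

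The mitigator makes at most $k$ oracle calls, for a total of $O(k\tau^{-2}\log(k/\delta))$ queries and unlabeled examples. With the time bound of Lemma 6, this proves item 2.

### C.2 Canonicalization and accuracy

Let $\Lambda^*$ be the minimum of $\Lambda$ over $\mathcal H([d])$, and let

$$\mathcal N=\{h\in\mathcal H([d]):\Lambda(h)\le\Lambda^*+2\sigma\}.$$

To sample from $\mathcal G^{\mathrm{ideal}}(D)$, draw $m$ labeled examples and output the function represented by a uniformly random minimizer of $\widehat\Lambda$ over $\mathcal N$. This definition does not involve $\tilde f$.

Every $h\in\mathcal N$ represents a member of $\mathcal C_k$, and

$$\mathrm{err}(h)\le\Lambda^*+2\sigma\le\mathrm{opt}+k\gamma+2\sigma=\mathrm{opt}+2k\varepsilon_0+(4k+2)\sigma\le\mathrm{opt}+2k\varepsilon_0+\beta .$$

This proves item 3.

### C.3 Security

**Lemma 9.** *For every admissible $\tilde f$, we have $\mathcal N\subseteq\mathcal H(B_{kr}(H))$.*

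*Proof.* Suppose that $h$ has an index outside $B_{kr}(H)$, and let $h'=h_{W\to b}$ be given by Lemma 8. Applying (1) twice gives $\mathrm{err}(h')\le\mathrm{err}(h)+\sigma+2\varepsilon_0$. Since $|h'|\le|h|-1$,

$$\Lambda^*\le\Lambda(h')\le\Lambda(h)+\sigma+2\varepsilon_0-\gamma=\Lambda(h)-3\sigma .$$

So $h\notin\mathcal N$. ∎

Fix an admissible $\tilde f$. Give Algorithm 1 and the canonical sampler the same $m$ labeled examples. We exclude four bad events, the last three of which are considered only when step 1 succeeds.

- Step 1 fails. This has probability at most $\eta/4$.
- Some oracle call in step 2 or 3 errs. This has probability at most $\eta/8$.
- Two distinct coordinates of $S$ agree on all $m_0$ random strings. This has probability at most $n^22^{-m_0}\le\eta/8$.
- Some $h\in\mathcal H(S)$ has $|\widehat\Lambda(h)-\Lambda(h)|>\sigma$. The set $S$ is determined in step 1, so it is independent of the labeled examples. By Hoeffding's inequality and (2), this has probability at most $2(n+1)^k|\mathcal C'_k|e^{-2m\sigma^2}\le\eta/2$.

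With probability at least $1-\eta$, none of these occurs. The algorithm then holds exactly one oracle for each element of $S$, and it computes $\widehat\Lambda$ correctly on $\mathcal H(S)$.

Since $H\subseteq H'$, Lemma 9 gives $\mathcal N\subseteq\mathcal H(S)$. In particular, $\mathcal H(S)$ contains a description $h^*$ with $\Lambda(h^*)=\Lambda^*$. Any minimizer $h$ of $\widehat\Lambda$ over $\mathcal H(S)$ therefore satisfies

$$\Lambda(h)\le\widehat\Lambda(h)+\sigma\le\widehat\Lambda(h^*)+\sigma\le\Lambda^*+2\sigma ,$$

so it lies in $\mathcal N$. Thus $\widehat\Lambda$ has the same set of minimizers over $\mathcal H(S)$ as over $\mathcal N$, and we can couple the two uniform choices to be equal. By a union bound over its at most $k$ oracle calls, the mitigator computes this common function with error at most $\delta$ on every input.

This proves item 4 and completes the proof of Theorem 3. ∎

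**Corollary 10.** *Theorem 4 of [CDS26] follows from Theorem 3.*

*Proof.* Let $\mu$ be uniform, and run Algorithm 1 with accuracy and security parameters both equal to $\beta/2$. The number $m=\mathrm{poly}(k,1/\beta,\log|\mathcal C'_k|)$ does not depend on $\varepsilon_0$, and it is at least $2k$.

Replace each labeled example by $(x,\tilde f(x))$ for a uniform $x$. Under the natural coupling, the run changes with probability at most $m\varepsilon_0$. If $1/\varepsilon_0\ge2m/\beta$, then the security error and the excess loss are both at most $\beta$, and no examples from $D$ are used. ∎

## D Proof of Lemma 6

**Lemma 11.** *In the setting of Lemma 6, there is a procedure $\mathsf{Test}(A,\theta)$, for $A\subseteq[d]$ and $\theta\in(0,1/2]$, with the following guarantee. With probability at least $1-\delta'$, it accepts if $\nu(A)\ge\theta$ and rejects if $\nu(A)\le\theta/4$. It uses $O(\theta^{-2}\log(1/\delta'))$ queries and unlabeled examples, and time $O(d\log(1/\theta))$ per query.*

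*Proof.* Let $R_A=(I+\lambda L+\lambda L_A)^{-1}$ and

$$\Psi(A)=\langle\tilde f,R\tilde f\rangle-\langle\tilde f,R_A\tilde f\rangle .$$

Put $Y=\lambda R^{1/2}L_AR^{1/2}$ and $u=R^{1/2}\tilde f$. From $0\preceq\lambda L_A\preceq R^{-1}$ we get $0\preceq Y\preceq I$. Also $R_A=R^{1/2}(I+Y)^{-1}R^{1/2}$. Hence

$$\Psi(A)=\langle u,Y(I+Y)^{-1}u\rangle\qquad\text{and}\qquad\nu(A)=\langle u,Yu\rangle .$$

Since $z/2\le z/(1+z)\le z$ on $[0,1]$, we conclude that

$$\nu(A)/2\le\Psi(A)\le\nu(A).$$

This argument does not require the $L_i$ to commute. It now suffices to estimate $\Psi(A)$ with error less than $\theta/8$, and to accept when the estimate is at least $3\theta/8$.

By (3), each of the two terms of $\Psi(A)$ has the form $\mathbf E[\tilde f(x)\tilde f(x')]$. Here $x\sim\mu$, and $x'$ is the endpoint of a Glauber dynamics started at $x$ and stopped at an exponential time. The rates $\rho_i$ are all $\lambda$ in the first term, and are doubled on $A$ in the second. Their sum $\rho$ is at most $2\lambda d\le d$.

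To sample $x'$, repeat the following step: stop with probability $1/(1+\rho)$, and otherwise update a coordinate chosen in proportion to its rate. Cut the process off after $\lceil(d+1)\ln(200/\theta)\rceil$ steps. The cutoff matters with probability at most $\theta/200$, so the total bias in the two terms is at most $\theta/50$. By Hoeffding's inequality, $O(\theta^{-2}\log(1/\delta'))$ trials give sampling error at most $\theta/10$. The two errors sum to less than $\theta/8$.

If $\mu$ is a product distribution, the $q_i$ are not needed. Draw $x,z\sim\mu$ and an exponential time $t$. Independently for each $i$, set $x'_i=z_i$ with probability $1-e^{-\rho_it}$, and $x'_i=x_i$ otherwise. This produces exactly the required pair. ∎

*Proof of Lemma 6.* Let $\ell=\lceil\log_2(16/(\tau^2\zeta))\rceil$. Give each coordinate an independent uniform tag in $\{0,1\}^\ell$. For a string $w$ of length at most $\ell$, let the *bucket* $C_w$ be the set of coordinates whose tag begins with $w$.

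Begin with the empty string. At each of $\ell$ levels, extend every retained string by $0$ and by $1$, and retain an extension $w$ if $\mathsf{Test}(C_w,\tau)$ accepts. If more than $1/\tau$ strings are retained at some level, stop and return the empty list. This takes at most $2\ell/\tau$ tests. We run each with error $\zeta\tau/(4\ell)$, so all of them are correct with probability at least $1-\zeta/2$.

Let $\Xi$ be the sum of $\nu_i\nu_j$ over ordered pairs $i\ne j$ with equal tags. By (5), $\mathbf E[\Xi]\le2^{-\ell}/16$. By Markov's inequality, $\Xi\le\tau^2/128$ with probability at least $1-\zeta/2$. Assume that both of these events hold.

Every retained bucket has mass greater than $\tau/4$. Buckets at one level are disjoint, so by (5) the search never stops early. Moreover, every bucket containing an element of $H$ is retained.

Let $C$ be a bucket retained at level $\ell$, and let $i$ maximize $\nu_i$ over $C$. Then

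$$\Xi\ge\sum_{j\in C}\nu_j\,\nu(C\setminus\{j\})\ge\nu(C)\,\nu(C\setminus\{i\}).$$

It follows that $\nu(C\setminus\{i\})\le\tau/32$, and so $\nu_i\ge\tau/4-\tau/32\ge\tau/8$.

The algorithm returned for $C$ works as follows. On input $x$, it runs $\mathsf{Test}(\{j\in C:x_j=1\},\,\tau/8)$. It outputs $1$ if the test accepts and $0$ otherwise. If $x_i=1$, the tested set has mass at least $\tau/8$. If $x_i=0$, it has mass at most $\tau/32$. So this is a coordinate oracle for $i$.

Different buckets give different coordinates. An element of $H$ has mass greater than $\tau/32$, so it must be the coordinate of its bucket. The complexity bounds follow from Lemma 11. ∎

## E Proof of Theorem 4

Here $\mu$ is uniform, and we use (4) with $\alpha=0$ and $v=1$. Put

$$n=\lceil1/\tau\rceil,\qquad J=n+1,\qquad \Delta=\sigma/J,\qquad \theta_j=2\varepsilon_0+2\sigma+j\Delta\quad(0\le j\le J).$$

### E.1 A chain of canonical feature sets

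For $i\in U\subseteq[d]$, define the *score*

$$s_i(U)=\max_{h\in\mathcal C_k(U\setminus\{i\})}\big|\mathbf E_D[\,y\,\chi_i(x)\,h(x)\,]\big| .$$

Call $U$ *$\theta$-stable* if $s_i(U)\ge\theta$ for every $i\in U$. Scores are nondecreasing in $U$, so a union of $\theta$-stable sets is $\theta$-stable. Let $K_j$ be the largest $\theta_j$-stable set, which is a generalized core in the sense of [BZ02]. The sets $K_0\supseteq K_1\supseteq\dots\supseteq K_J$ do not depend on $\tilde f$.

**Lemma 12.** *(i) For every admissible $\tilde f$, we have $K_0\subseteq H$. (ii) Some $h\in\mathcal C_k(K_J)$ has $\mathrm{err}(h)\le\mathrm{opt}+k\varepsilon_0+\beta/4$.*

*Proof.* (i) Let $i\in K_0$, let $h$ attain $s_i(K_0)$, and put $\phi=\chi_ih$. By (1), $|\langle\tilde f,\phi\rangle|\ge\theta_0-2\varepsilon_0=2\sigma$. By (6), $|\langle G,\phi\rangle|\ge2\sigma-2(k+1)\lambda\ge\sigma$.

Since $\mu$ is uniform and $h$ ignores $x_i$, we have $L_i\phi=\phi$. Hence $\|L_iG\|\ge|\langle G,\phi\rangle|\ge\sigma$, and $\nu_i\ge\lambda\sigma^2\ge\tau$.

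(ii) Start with $U=[d]$ and an optimal $h\in\mathcal C_k(U)$. While $U\supsetneq K_J$, the set $U$ is not $\theta_J$-stable, so some $i\in U$ has $s_i(U)<\theta_J$. By monotonicity, $i\notin K_J$. We will remove $i$ from $U$.

If $h$ depends on $x_i$, let $h_0,h_1\in\mathcal C_k(U\setminus\{i\})$ be its two restrictions. The identity $h=\frac12(h_0+h_1)+\frac12\chi_i(h_0-h_1)$ gives

$$\mathbf E[yh]\le\max_b\mathbf E[yh_b]+s_i(U).$$

So replacing $h$ by its better restriction raises the loss by at most $\theta_J/2$. Now remove $i$ and continue.

At most $k$ replacements occur before $U=K_J$. Their total cost is at most $k\theta_J/2=k\varepsilon_0+\beta/4$. ∎

### E.2 The algorithm and its efficiency

Given oracles for $U$, we can estimate $s_i(U)$ from clean examples. Run $\mathcal L$ with $\epsilon\le\Delta/10$ on examples $(x_{U\setminus\{i\}},\,y\chi_i(x))$, and run it again with the labels negated. If both runs succeed, one of the two outputs has absolute correlation at least $s_i(U)-\Delta/5$ with $y\chi_i(x)$. Neither output exceeds $s_i(U)$, because $\mathcal L$ is proper. Estimate both correlations to within $\Delta/5$ from fresh examples, and report the larger absolute value. The error is less than $\Delta/2$.

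> **Algorithm 2: construction from a learner**
>
> 1. Apply Lemma 6 with $\zeta=\eta/4$, and let $U=H'$.
> 2. For $j=1,\dots,J$, perform *round $j$*. Put the oracles for $U$ in uniformly random order. Estimate $s_i(U)$ for all $i\in U$. If some estimate is below $\theta_j-\Delta/2$, delete the first such $i$ and estimate again. Otherwise end the round.
> 3. Put the remaining oracles in uniformly random order. Run $\mathcal L$ with $\epsilon\le\beta/2$ on examples $(x_U,y)$ to obtain $h$.
> 4. Output the mitigator for $h$, as in Algorithm 1.
>
> Every estimate and every call to $\mathcal L$ uses fresh examples and fresh randomness.

Each pass of estimates deletes an element or ends a round, so there are at most $n(n+J)$ estimates. Choose their confidence so that, with probability at least $1-\eta/4$, all estimates and the final call to $\mathcal L$ succeed. Choose the error of the oracle calls so that all of them are correct with probability at least $1-\eta/4$. Since $n$ and $1/\Delta$ are $\mathrm{poly}(k/\beta)$, the stated complexities follow.

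### E.3 Canonicalization, accuracy and security

First suppose that coordinates are read without error. If round $j$ starts with $U\supseteq K_{j-1}$ and its estimates succeed, then it ends with

$$K_j\subseteq U\subseteq K_{j-1}. \tag{7}$$

Indeed, as long as $U\supseteq K_j$, each $i\in K_j$ has $s_i(U)\ge s_i(K_j)\ge\theta_j$ and is not deleted. When the round ends, every remaining score exceeds $\theta_j-\Delta=\theta_{j-1}$. So $U$ is then $\theta_{j-1}$-stable.

If $D$ has no admissible model, security is vacuous, and we let $\mathcal G^{\mathrm{ideal}}(D)$ be a point mass on an optimal function. Otherwise, Lemma 12(i) and (5) give $|K_0|\le n$. Since $J=n+1$, there is a least $j^*\in[J]$ with $K_{j^*}=K_{j^*-1}$. This index does not depend on $\tilde f$, and the algorithm does not need to know it.

Let $\mathcal G'$ be the law of the function obtained by starting from $U=K_{j^*}$ and performing rounds $j^*+1,\dots,J$ and step 3, with coordinates read exactly. By (7), with probability at least $1-\eta/4$ the final set contains $K_J$ and the last call to $\mathcal L$ succeeds. By Lemma 12(ii), the output then has loss at most $\mathrm{opt}+k\varepsilon_0+\beta$.

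Define $\mathcal G^{\mathrm{ideal}}(D)$ to be $\mathcal G'$ conditioned on this loss bound. It does not depend on $\tilde f$, it has the required accuracy, and it is within total variation distance $\eta/4$ of $\mathcal G'$.

Now fix an admissible $\tilde f$. Except with probability $\eta/4$, step 1 yields oracles for a set $H'\supseteq H\supseteq K_0$. Except with a further probability $\eta/4$, the real run agrees with a coupled run from $H'$ that reads coordinates exactly. In that coupled run, except with probability $\eta/4$, the estimates of the first $j^*$ rounds succeed.

By (7), round $j^*$ then ends with $U=K_{j^*}$ exactly. All later steps use fresh randomness, including the ordering of $U$. So, conditioned on any such history, the output of the coupled run has law $\mathcal G'$.

Adding the distance from $\mathcal G'$ to $\mathcal G^{\mathrm{ideal}}(D)$ gives security error at most $\eta$. The mitigator evaluates $h$ with error at most $\delta$ on every input, as before. ∎

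**Corollary 13.** *Let $\mathcal C=\mathcal C_k$ be the class of decision trees with at most $k$ internal nodes. Then Theorem 4 holds with setup time $d\cdot(k/\beta)^{O(\log(k/\beta))}\cdot\mathrm{polylog}(1/\eta)$, and with $\mathrm{poly}(k/\beta,\log(1/\eta))$ examples and queries.*

*Proof.* We use the dynamic program of [MR02]. We may assume that no variable repeats along a path. Truncating a tree at depth $t=\lceil\log_2(2k/\epsilon)\rceil$ then changes it on at most a $k2^{-t}\le\epsilon/2$ fraction of inputs.

There are $(p+2)^{O(k)}$ trees on at most $p$ variables. So $O((k\log(p+2)+\log(1/\zeta))/\epsilon^2)$ examples estimate all their losses to within $\epsilon/4$, with probability at least $1-\zeta$. It therefore suffices to find the empirically best tree of depth at most $t$.

For each partial assignment of $s\le t$ variables and each node budget up to $k$, compute the best subtree of depth at most $t-s$. This is done by trying both leaves, and every root variable with every split of the remaining budget. There are at most $(2p+1)^t$ partial assignments. Substituting $p=1/\epsilon=\mathrm{poly}(k/\beta)$ gives the claim. ∎

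## F Proof of Theorem 5

Fix a target, an admissible $\tilde f$ and a point $x$. Let the *answer* be the result of running $\mathcal M$ and then running its mitigator once on $x$. By Definition 2, the answer can be coupled with a canonical function $g$ so that

$$\Pr[\text{answer}\ne g(x)]\le\kappa. \tag{8}$$

The law of $g$ is the same for all admissible models. We may therefore apply (8) with different models at different points.

**Part (a).** Let $Z_1,\dots,Z_{k-a}$ be the subcubes given by the lexicographically first $k-a$ assignments to $x_1,\dots,x_a$. Each has mass $2\varepsilon_0$. Choose $i_1,\dots,i_{k-a}$ independently and uniformly from $\{a+1,\dots,d\}$. Let $f=\chi_{i_j}$ on $Z_j$, and $f=1$ outside these subcubes. Then $f$ is a $k$-junta, and it is computed by a tree with at most $2(k-a)+a\le2k$ leaves.

Fix $j$. Let $\tilde f_j$ equal $1$ on $Z_j$ and $f$ elsewhere. This model has loss exactly $\varepsilon_0$, and it does not depend on $i_j$.

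Condition on the other indices and on the $N$ example points, of which $N_j$ lie in $Z_j$. As $i_j$ varies, the vector $z$ of labels takes at most $2^{N_j}$ values. Let $\phi_z:Z_j\to[-1,1]$ be the expected answer when the model is $\tilde f_j$ and the labels are $z$.

The functions $\chi_i$ with $i>a$ are orthonormal under the uniform distribution on $Z_j$. By the inequalities of Cauchy–Schwarz and Bessel,

$$\mathbf E_{i_j}\langle\phi_{z(i_j)},\chi_{i_j}\rangle_{Z_j}\le\Big(\frac1{d-a}\sum_z\sum_{i>a}\langle\phi_z,\chi_i\rangle_{Z_j}^2\Big)^{1/2}\le\Big(\frac{2^{N_j}}{d-a}\Big)^{1/2}.$$

We have $\mathbf E[2^{N_j}]=(1+2\varepsilon_0)^N\le e^{2\varepsilon_0N}$ and $d-a\ge d/2$. By Jensen's inequality, the answer at a uniform point of $Z_j$ is therefore wrong with probability at least

$$\tfrac12\big(1-e^{\varepsilon_0N}\sqrt{2/d}\,\big),$$

on average over $f$. By (8), the same bound minus $\kappa$ holds for the canonical function. Multiplying by $2\varepsilon_0$ and summing over $j$ proves the claim on average over $f$, and hence for some $f$.

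**Part (b).** Assign independent uniform signs to the cells, and let $f\in\mathcal C_k$ realize them. Let $\tilde f_j$ agree with $f$ on all cells except the $j$-th, and equal $1$ at all other points. This model is admissible, since $1/K\le\varepsilon_0$.

With probability at least $1-N/K$, no example falls in cell $j$. In that case the answer on cell $j$ is independent of the cell's sign, so it is wrong with probability $1/2$. Apply (8) and average over $j$.

**Part (c).** Choose functions $f_0,f_1,\dots,f_{2^a}$ with $f_0\equiv1$, $f_{2^a}\equiv-1$ and $\mathrm{dist}(f_t,f_{t+1})=\varepsilon_0$. Let $e_t$ be the probability that the canonical function for target $f_t$ equals $1$ at a uniform point.

The model $f_t$ is admissible for both targets $f_t$ and $f_{t+1}$. Since $N=0$, the answer has the same law in the two cases, and (8) gives $|e_t-e_{t+1}|\le2\kappa$. By assumption, $e_0\ge3/4$ and $e_{2^a}\le1/4$. Hence $1/2\le2\kappa/\varepsilon_0$. ∎
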